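\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}

\title{The Price of Multiple Dispatchers in Hyper-Scalable\\ Load Balancing with a Strict Queue Limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single dispatcher that must guarantee a large queue limit $K$ needs only about one probe per $K$ jobs, as shown by van der Boor, Borst and van Leeuwaarden. We examine how far this extends when $N$ exponential servers are shared by $R=rN$ equally loaded dispatchers, each of which observes only its own Poisson arrivals and the replies to its own probes.

Our main result is a universal bound that holds for all $N$, $R$ and $K$ and for messages of arbitrary content. It implies that vanishing blocking at load $\lambda\le1$ requires at least $\max\{1,(r+\lambda)/2\}$ probes per $K$ jobs as $K\to\infty$. In large systems with a common clock, a scheme based on juggling sequences attains this value for infinitely many $r$ at every rational load, and up to an additive $o(1)$ as $r\to\infty$ at every load. For algorithms whose guarantee at a server does not rely on the other servers, we find the exact large-$K$ optimum for all $N$ and $R$. It equals $(r+1)/2$ for integer $r$. Finally, for fixed $K$, sufficient load and fewer than one probe per admitted job, the single-dispatcher throughput bound can be approached if and only if $R=o(N)$.
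\end{abstract}

\section{Introduction}

When jobs are small and arrive at a high rate, even one message per job may be more than a load balancer can afford. Van der Boor, Borst and van Leeuwaarden~\cite{BBL21} studied this hyper-scalable regime under a strict admission rule: a job may be forwarded only if its queue position is certain to be at most $K$. They showed that a dispatcher which sends probes at rate $\delta$ per server cannot achieve a throughput above
\[
\lambda^*(\delta,K)=\delta M_K(1/\delta),\qquad M_K(x)=\E\min\{K,\mathrm{Poisson}(x)\}.
\]
They also gave a scheme that meets both constraints and whose throughput at load $\lambda$ tends to $\min\{\lambda^*(\delta,K),\lambda\}$ as the number of servers grows \cite[Theorems 1 and 2]{BBL21}. For large $K$, one probe per $K$ jobs is thus necessary and sufficient.

These results concern a single dispatcher. The high arrival rates that make messages scarce, however, are also a reason to spread the traffic over many dispatchers. A strict guarantee then creates a difficulty. Two dispatchers cannot both count on the same free position, however unlikely it is that both will use it. A dispatcher that wants to probe rarely must therefore keep a private stock of positions, and a lightly loaded dispatcher is slow to use up its stock. The bound $\lambda^*(\delta,K)$ does not reflect this effect. In the present paper we quantify it.

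\paragraph{Model set-up}
There are $N$ servers and $R$ dispatchers, and we write $r=R/N$. Jobs arrive at each dispatcher as a Poisson process of rate $\rho=\lambda/r$, so the total rate is $\lambda N$. Server $j$ has a unit-rate Poisson process $S_j$ of service epochs. At each epoch one job leaves, unless the server is empty or has chosen to pause. All these processes are independent, and the system starts empty.

An arriving job must be forwarded or blocked at once, possibly after some probes. A \emph{probe} is an instantaneous exchange with one server, initiated by a dispatcher, and counts as one message. Servers cannot initiate messages, dispatchers cannot contact each other directly, and forwarding a job produces no reply. The only inputs of a dispatcher are thus its own arrivals and the replies to its own probes.

All parties have unlimited memory, a common clock and a common random seed. Probes, replies and forwarded jobs may carry arbitrary information about the past of the sender. The actions of each party are measurable functions of the seed and its own past, with finitely many probes in bounded intervals. At any instant, service epochs are handled first and the dispatchers then act in a fixed order.

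An algorithm is \emph{admissible} if, with probability one, no server ever holds more than $K$ jobs. Let $A(T)$ and $L(T)$ be the numbers of admitted jobs and of probes in $[0,T]$. The \emph{throughput} is $\theta=\limsup_{T\to\infty}\E A(T)/(NT)$, and the \emph{message rate} is $\limsup_{T\to\infty}\E L(T)/(NT)$.

\paragraph{Main contributions}
We first prove a bound on the number of jobs per probe for every admissible algorithm. For large $K$ and vanishing blocking, it requires at least $\max\{1,(r+\lambda)/2\}$ probes per $K$ jobs.

We then consider \emph{local} algorithms, whose guarantee at a server does not depend on the replies of other servers. We determine their exact large-$K$ cost for all $N$, $R$ and $\lambda\le1$. It is attained by a scheme that uses only queue length reports and the clock. At full load and integer $r$ this scheme matches the universal bound.

Below full load, local algorithms need not be optimal. By relaying reports through the servers, large systems can attain the universal bound at infinitely many values of $r$ for each rational load, and up to an additive $o(1)$ as $r\to\infty$ for each load. In particular, for large $K$ and $N$, up to $(2-2\lambda)N$ dispatchers need no more messages than one, whereas a ratio $r>2-\lambda$ always needs more. We do not determine the unrestricted optimum for every pair $(r,\lambda)$.

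We also obtain two thresholds. For fixed parameters with $\delta<\lambda^*(\delta,K)\le\lambda$, the throughput $\lambda^*(\delta,K)$ can be approached exactly when $R=o(N)$. At a fixed load $\lambda\le1$, blocking and message rate can vanish together exactly when $K\to\infty$ and $R=o(KN)$.

\paragraph{Background on load balancing and shared capacity}
The trade-off between delay, memory and messages was formalized in~\cite{GTZ18}, and sparse feedback was studied in~\cite{BBL19,MX22}. Following~\cite{BBL21}, policies with bounded queue lengths were analyzed for non-exponential job sizes in~\cite{HKV22}. Index policies for probing finite queues appear in~\cite{CM26}. These papers focus on one dispatcher.

Multiple dispatchers have been studied for Join-the-Idle-Queue, which uses server-initiated messages~\cite{Stolyar17,BBL17}, and for policies based on outdated local estimates, where the criterion is stability~\cite{VKO20}. To our knowledge, no bound that depends on the number of dispatchers was known under a strict queue limit.

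Several of our ingredients come from elsewhere. Counting admission rights, or \emph{passes}, is the idea behind the bound in~\cite{BBL21}. Dividing such rights in advance is familiar from the escrow method~\cite{ONeil86}, and letting them expire is familiar from leases~\cite{GC89}. Staggering replenishments to reduce peak stock, and bounding that peak by an averaging argument, are classical in deterministic inventory theory~\cite{Anily91,GQS96}. The factor $(r+1)/2$ arises there for one warehouse and $r$ identical items. In our setting the stock is not given, but must be extracted from an arbitrary distributed algorithm, and there are many servers with random service. Our relay scheme uses a theorem of Hall~\cite{Hall52} and the juggling sequences of~\cite{BEGW94}.

\paragraph{Organization of the paper}
Section~\ref{sec:main} presents the universal bound and the optimal local scheme. Section~\ref{sec:bench} derives the two thresholds, and Section~\ref{sec:relay} introduces the relay scheme. Both schemes are instances of a general construction, which is analyzed in Section~\ref{sec:time}. Section~\ref{sec:concl} concludes.

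\section{Main results}\label{sec:main}

Fix $\lambda\in(0,1]$ and $r>0$. Consider all sequences of systems and admissible algorithms with $K\to\infty$, $R/N\to r$ and $\theta\to\lambda$, and let $\delta$ denote their message rates. The \emph{cost} $c(r,\lambda)$ is the infimum of $\liminf K\delta/\lambda$ over these sequences. It is the number of probes needed per $K$ jobs.

We call an algorithm \emph{local} if the limit at each server holds in every realization, even when the replies of all other servers are replaced by arbitrary ones. The scheme of~\cite{BBL21} is an example. Let $c_{\mathrm{loc}}(r,\lambda)$ be the cost within this class, and put
\begin{equation}\label{eq:Gamma}
\Gamma(r)=\sum_{m\ge0}\Bigl(1-\frac mr\Bigr)^+=\frac{r+1}{2}+\frac{f(1-f)}{2r},\qquad f=r-\lfloor r\rfloor .
\end{equation}
The next two subsections show that
\begin{itemize}
\item $c(r,\lambda)\ge\max\{1,(r+\lambda)/2\}$,
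\item $c_{\mathrm{loc}}(r,\lambda)=\Gamma(r)$.
\end{itemize}

\subsection{Universal bound}

\begin{theorem}\label{th:univ}
For all $N$, $R$, $K$ and $\lambda>0$, every admissible algorithm with throughput $\theta>0$ and message rate at most $\delta>0$ satisfies
\[
\frac{\theta}{\delta}\le\min\Bigl\{K,\;1+\frac{2(K-\theta)}{\theta\,(1+r/\lambda)}\Bigr\}.
\]
\end{theorem}

The first entry of the minimum is the pass count of~\cite{BBL21}. The second reflects that the $KN$ positions must accommodate three things at once: jobs, completions that have not been reported, and passes that have not been used. Rare probes inflate both of the last two.

Let $Q_j(t)$ be the queue length at server $j$. Let $U_j(t)$ be its number of completions since it was last probed (or since time $0$), and put $Z_j=Q_j+U_j$. Let $X_{ij}(t)$ be the number of jobs that dispatcher $i$ sends to server $j$ after time $t$ and before its next probe of any server.

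\begin{lemma}\label{lem:freeze}
Under an admissible algorithm, almost surely,
\[
Z_j(t)+\sum_{i=1}^R X_{ij}(t)\le K\qquad\text{for all $j$ and $t$.}
\]
\end{lemma}

\begin{proof}
Call a realization unsafe if the queue limit is violated in it. By the multivariate Mecke equation \cite[Chapter 4]{LP17}, the expected number of $n$-tuples of distinct epochs of $S_j$ in $[0,T]$ whose deletion yields an unsafe realization is $T^n\,\Prob(\text{unsafe})=0$. So almost surely the realization remains safe after any finite number of epochs of $S_j$ are deleted.

Let $s$ be the last time in $[0,t]$ at which $j$ is probed, with $s=0$ if there is none. For $T>t$, delete the epochs of $S_j$ in $(s,T]$. No reply up to time $t$ changes. Hence every dispatcher acts as before until its first probe after $t$. Server $j$ now holds $Z_j(t)$ jobs at time $t$, completes none in $(t,T]$, and still receives all jobs counted in $\sum_iX_{ij}(t)$ that arrive by time $T$. The total is at most $K$. Let $T\to\infty$.
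\end{proof}

Fix $T$ and abbreviate $A=A(T)$ and $L=L(T)$. The probes of a dispatcher cut the sequence of jobs it admits in $[0,T]$ into \emph{runs}, some of which may be empty. Let $m_1,\dots,m_{L+R}$ be the run lengths of all dispatchers together.

\begin{lemma}\label{lem:stock}
Under an admissible algorithm,
\[
\E\sum_{\ell=1}^{L+R}\binom{m_\ell}{2}\le\rho\,\E\int_0^T\sum_{j=1}^N\bigl(K-Z_j(t)\bigr)\dd t .
\]
\end{lemma}

\begin{proof}
Let $\mathcal F_t$ be the history of the whole system up to time $t$, including the seed, and put $X_i(t)=\sum_jX_{ij}(t)\le KN$. Let $H_i(t)$ be the largest value that $X_i(t)$ takes with positive probability given $\mathcal F_t$. This is the number of passes that dispatcher $i$ effectively holds, and $X_i(t)\le H_i(t)$ almost surely.

Given $\mathcal F_t$, the variable $X_i(t)$ depends only on the future arrivals at dispatcher $i$. The variables $X_1(t),\dots,X_R(t)$ are therefore conditionally independent, and with positive conditional probability they all take their largest values together. Lemma~\ref{lem:freeze} gives, for each $t$,
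\begin{equation}\label{eq:held}
\sum_iH_i(t)\le\sum_j\bigl(K-Z_j(t)\bigr)\quad\text{almost surely.}
\end{equation}

Let $t_v=vT/n$, and let $\Delta_{iv}$ be the number of arrivals at dispatcher $i$ in $(t_v,t_{v+1}]$. Suppose $T/n$ is smaller than all gaps between arrivals in $[0,T]$. If the $a$-th job of a run of length $m$, with $a\ge2$, arrives at $i$ in $(t_v,t_{v+1}]$, then the preceding job of that run arrived before $t_v$. Thus $H_i(t_v)\ge X_i(t_v)\ge m-a+1$. Summing over $a=2,\dots,m$ and over all runs, we obtain almost surely
\[
\sum_\ell\binom{m_\ell}{2}\le\liminf_{n\to\infty}\sum_{v=0}^{n-1}\sum_iH_i(t_v)\Delta_{iv}.
\]
Here $\Delta_{iv}$ is independent of $\mathcal F_{t_v}$ and has mean $\rho T/n$. Apply Fatou's lemma and~\eqref{eq:held}. The resulting Riemann sums converge to the stated integral, because the paths of $Z_j$ are bounded and piecewise constant.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:univ}]
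Let $C$ be the number of completions in $[0,T]$, so that $0\le A-C\le KN$. The probes of a server cut its completions into runs as well. Denote their lengths, over all servers, by $m'_1,\dots,m'_{L+N}$. Lemma~\ref{lem:freeze} gives $m'_\ell\le K$. Hence $C\le K(L+N)$ and $\theta\le K\delta$.

Summing $U_j(t-)$ over the completions in a run of length $m'$ gives $\binom{m'}2$. Completions occur only at epochs of $S_j$ with $Q_j(t-)\ge1$, and $S_j$ has unit rate. Therefore
\[
\E C+\E\sum_\ell\binom{m'_\ell}{2}\le\E\int_0^T\sum_j\bigl(Q_j(t)+U_j(t)\bigr)\dd t .
\]
Adding the inequality of Lemma~\ref{lem:stock}, divided by $\rho$, yields
\[
\E C+\E\sum_\ell\binom{m'_\ell}{2}+\frac1\rho\,\E\sum_\ell\binom{m_\ell}{2}\le KNT .
\]
For every real $b$ we have $\binom m2\ge(b-\frac12)m-\frac12b^2$. Apply this to every run, divide by $NT$, and let $T\to\infty$ along a sequence with $\E A/(NT)\to\theta$. This gives
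\[
\theta+\Bigl(1+\frac1\rho\Bigr)\Bigl(\bigl(b-\tfrac12\bigr)\theta-\tfrac12b^2\delta\Bigr)\le K .
\]
For $b=\theta/\delta$ the last factor equals $\theta(b-1)/2$. Since $1/\rho=r/\lambda$, the theorem follows.
\end{proof}

Letting $K\to\infty$ and $\theta\to\lambda$ gives the announced bound.

\begin{corollary}\label{cor:lower}
For all $r>0$ and $\lambda\in(0,1]$, we have $c(r,\lambda)\ge\max\{1,(r+\lambda)/2\}$.
\end{corollary}

The term $r/2$ accounts for unused passes at the dispatchers, and the term $\lambda/2$ for unreported completions at the servers.

\subsection{The staggered scheme}\label{sec:stag}

For integer $r$, one could give each dispatcher $K/r$ positions at one server. This takes at least $r$ probes per $K$ jobs. The following scheme saves almost half of these when $r$ is large, by letting passes expire at known times.

A \emph{lease} is issued by a probe of a server and is owned by one dispatcher. It has a rate $\nu$ and a \emph{window}, which is an open time interval after the issuing probe. Its \emph{mean} $\mu$ is $\nu$ times the length of the window, and it contains $\lceil\mu\rceil$ passes for that server. The issuing probe is \emph{successful} if it reports a queue length of at most $q=\lfloor\sqrt K\rfloor$. The lease is \emph{activated} if its owner learns of this success by the start of the window.

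During the window, each job arriving at the owner is \emph{offered} to the lease with probability $\nu/\rho$, independently of everything else. The job is admitted if the lease is activated and has a pass left. Jobs that are not admitted through a lease are blocked, and servers never pause.

The \emph{staggered scheme} has parameters $\gamma\in(0,\lambda)$ and $\tau>0$. At time $n\tau/N$, for $n=0,1,\dots$, dispatcher $n\bmod R$ probes server $n\bmod N$. A probe at time $s$ issues to the prober leases of rate $\gamma/r$ with windows
\[
\bigl(s+m\tau,\;s+\min\{m+1,r\}\tau\bigr),\qquad m=0,\dots,\lceil r\rceil-1 .
\]
Each server is probed every $\tau$ time units. Each dispatcher probes every $r\tau$ time units, exactly when its last window ends.

\begin{theorem}\label{th:local}\
\begin{enumerate}[label=(\alph*)]
\item Every local algorithm with throughput $\theta$ and message rate at most $\delta$ satisfies $K\delta\ge\sum_{m\ge0}(\theta-\delta-m\rho)^+$.
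\item Fix $N$, $R$ and $0<\gamma<\lambda\le1$, and put $\tau=K/(\lambda\Gamma(r))$. For large $K$ the staggered scheme is admissible and local. Its message rate is $\lambda\Gamma(r)/K$, and its throughput tends to $\gamma$ as $K\to\infty$.
\end{enumerate}
Consequently, $c_{\mathrm{loc}}(r,\lambda)=\Gamma(r)$ for all $r>0$ and $\lambda\in(0,1]$.
\end{theorem}

\begin{proof}
Part (b) is proved in Section~\ref{sec:time}. For part (a), say that a probe of server $j$ \emph{covers} a job sent to $j$ after it if the dispatcher of that job does not probe $j$ in between.

A probe covers at most $K$ jobs in $[0,T]$. To see this, delete the epochs of $S_j$ between the probe and time $T$. Let the other servers give each dispatcher the same replies as before, until that dispatcher next probes $j$. All covered jobs are then still sent and none leaves, so locality gives the claim. The same argument from time $0$ shows that at most $K$ jobs are sent to $j$ by dispatchers that have not yet probed it. We disregard these jobs, which number at most $KN$ in total.

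Say that a dispatcher has \emph{rank} $l$ at server $j$ if its latest probe of $j$ is the $l$-th most recent probe of $j$. Give each job the rank of its dispatcher at its server when it is sent. A job of rank $l$ is covered by $l$ probes, so the ranks sum to at most $KL$.

At any time, at most $mN$ dispatchers have rank at most $m$ at some server. A job of rank at most $m$ either arrives at such a dispatcher, or its dispatcher probes at the instant of arrival. The expected number of these jobs is thus at most $mN\rho T+\E L$. It follows that
\[
K\,\E L\ge\sum_{m\ge0}\E\,\#\{\text{jobs of rank}>m\}\ge\sum_{m\ge0}\bigl(\E A-KN-\E L-mN\rho T\bigr)^+ .
\]
Dividing by $NT$ and letting $T\to\infty$ as before proves (a).

If $K\to\infty$ with $K\delta$ bounded and $\theta\to\lambda$, then $\delta\to0$ and the sum in (a) tends to $\lambda\Gamma(r)$. Hence $c_{\mathrm{loc}}\ge\Gamma(r)$. The reverse inequality follows from (b) by letting $\gamma\uparrow\lambda$ slowly, and from the continuity of $\Gamma$ when $r$ is irrational.
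\end{proof}

By Corollary~\ref{cor:lower} and~\eqref{eq:Gamma}, the staggered scheme has optimal cost among \emph{all} admissible algorithms when $r\le1$, and also when $\lambda=1$ and $r$ is an integer. In general its cost exceeds the optimum by at most $(1-\lambda)/2+1/(8r)$.

\section{Optimality benchmarks}\label{sec:bench}

\subsection{Comparison with the single-dispatcher bound}

We now keep $K$ fixed, as in~\cite{BBL21}. The condition $\delta<\lambda^*(\delta,K)$ below says that operating at the single-dispatcher bound takes fewer than one probe per admitted job.

\begin{theorem}\label{th:fixed}
Fix $K$, $\delta>0$ and $\lambda$ with $\delta<\lambda^*(\delta,K)\le\lambda$. There is a constant $\kappa>0$ such that, for all $N$ and $R$, every admissible algorithm with message rate at most $\delta$ satisfies
\[
\theta\le\lambda^*(\delta,K)-\kappa\min\{r,1\}^K .
\]
The throughput can approach $\lambda^*(\delta,K)$ along a sequence of systems if and only if $R/N\to0$.
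\end{theorem}

\begin{proof}
The probes of the servers cut their copies of $[0,T]$ into $L+N$ intervals of total length $NT$. Consider an interval of server $j$ that starts at time $s$, has length $x$ and contains $m'$ completions. The process $Z_j$ is non-decreasing within it, so $Z_j<K$ on an initial part, of length $w\le x$ say.

Server $j$ emits no information until it is probed again. Hence $(x,w)$ is determined by $\mathcal F_s$ and the driving processes other than $S_j$. By the strong Markov property, $\Pi(y)=S_j(s,s+y]$ is a unit-rate Poisson process independent of these. Lemma~\ref{lem:freeze} gives $m'\le\min\{K,\Pi(x)\}$. If $\Pi(w)=\Pi(x)=K$, then almost surely all completions occur while $Z_j<K$, so $m'\le K-1$. Therefore
\begin{equation}\label{eq:loss}
\E[m'\mid\mathcal F_s,x,w]\le M_K(x)-\ee^{-x}w^K/K! .
\end{equation}

The function $M_K$ is strictly concave, since $M_K''(x)=-\ee^{-x}x^{K-1}/(K-1)!$. Let $\alpha+\beta x$ be its tangent at $\tau=1/\delta$. Then $\alpha\ge0$ and $\alpha\delta+\beta=\lambda^*(\delta,K)$. The gap $\phi(x)=\alpha+\beta x-M_K(x)$ is convex and non-negative, and vanishes only at $\tau$. For every $\varepsilon>0$ and $0\le w\le x$,
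\begin{equation}\label{eq:gap}
\phi(x)+\ee^{-x}\frac{w^K}{K!}\ge a(w-\varepsilon),\qquad
a=\min\Bigl\{\frac{\phi(2\tau)}{2\tau},\;\frac{\ee^{-2\tau}\varepsilon^{K-1}}{K!}\Bigr\}.
\end{equation}
This is trivial for $w\le\varepsilon$. For $w>\varepsilon$ and $x\le2\tau$, the second term on the left suffices. For $x>2\tau$, convexity gives $\phi(x)\ge\phi(2\tau)x/(2\tau)$.

Summing~\eqref{eq:loss} over all intervals and using~\eqref{eq:gap}, we find
\[
\E C\le(\alpha+a\varepsilon)(\E L+N)+\beta NT-a\,\E\sum w .
\]
By Lemma~\ref{lem:stock} and the inequality $\binom m2\ge m-1$,
\[
\E\sum w\ge\frac1K\,\E\int_0^T\sum_j\bigl(K-Z_j(t)\bigr)\dd t\ge\frac{\E A-\E L-R}{K\rho}.
\]
Letting $T\to\infty$ yields
\[
\theta\le\lambda^*(\delta,K)-a\Bigl(\frac{r(\theta-\delta)}{K\lambda}-\varepsilon\delta\Bigr).
\]
Put $\eta=(\lambda^*(\delta,K)-\delta)/2>0$. Either $\theta\le\lambda^*(\delta,K)-\eta$, or $\theta-\delta\ge\eta$. In the second case take $\varepsilon=\eta\min\{r,1\}/(2K\lambda\delta)$. Then $\theta\le\lambda^*(\delta,K)-a\varepsilon\delta$, and $a\varepsilon\delta$ is at least a positive constant times $\min\{r,1\}^K$. This proves the inequality, and with it the necessity of $R/N\to0$.

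Conversely, let $R/N\to0$. Give each dispatcher $\lfloor N/R\rfloor$ servers of its own, thin its arrivals to rate $\lambda$ per server, and run the scheme of~\cite{BBL21}. The fraction of unused servers vanishes, and each subsystem approaches throughput $\lambda^*(\delta,K)$ by \cite[Theorem 2]{BBL21}.
\end{proof}

\subsection{Vanishing message rate}

Many more dispatchers can be accommodated if we only ask that the overhead vanishes.

\begin{proposition}\label{prop:vanish}
Fix $\lambda\in(0,1]$ and a sequence of triples $(N,R,K)$. There are admissible algorithms with throughput tending to $\lambda$ and message rate tending to $0$ if and only if $K\to\infty$ and $R=o(KN)$.
\end{proposition}

Necessity follows from Theorem~\ref{th:univ}, since $\theta/\delta\to\infty$ forces both $K\to\infty$ and $K/r\to\infty$. Sufficiency is proved in Section~\ref{sec:time}.

\section{Extension aimed at attaining the universal bound}\label{sec:relay}

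For $\lambda<1$ there remains a gap between $(r+\lambda)/2$ and the local cost $\Gamma(r)\ge(r+1)/2$. The proof of Theorem~\ref{th:univ} suggests how to close it. To keep unreported completions low, a server should do all its work just before it is probed. A dispatcher must then switch between several servers on the strength of one probe, which requires relaying their reports.

\begin{theorem}\label{th:relay}
Let $k\ge1$ and $u\ge2k-1$ be integers, and let $0<\lambda\le2k/(u+1)$. Then, for every $r>0$,
\[
c(r,\lambda)\le k\max\Bigl\{1,\frac{r}{\lambda u}\Bigr\}.
\]
\end{theorem}

The construction takes $N$ large, and then $K$ large depending on $N$. Before describing it, we note that it makes both terms of the universal bound sharp.

\begin{corollary}\label{cor:sharp}
Let $\lambda\in(0,1]$.
\begin{enumerate}[label=(\roman*)]
\item If $k$ and $2k/\lambda$ are positive integers and $r=2k-\lambda$, then $c(r,\lambda)=(r+\lambda)/2=k$.
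\item $c(r,\lambda)-(r+\lambda)/2\to0$ as $r\to\infty$.
\item If $\lambda<1$, then $c(r,\lambda)\le\max\{1,r/(2-2\lambda)\}$. Hence $c(r,\lambda)\to\max\{1,r/2\}$ as $\lambda\downarrow0$.
\end{enumerate}
\end{corollary}

\begin{proof}
The lower bounds come from Corollary~\ref{cor:lower}. For any $k\ge1$, the choice $u=\lfloor2k/\lambda\rfloor-1$ meets the conditions of Theorem~\ref{th:relay}. In (i) it gives $\lambda u=r$. With $k=1$ it gives $\lambda u\ge2-2\lambda$, which proves (iii).

For (ii), fix $\varepsilon>0$. The integers $k$ for which $2k/\lambda$ has fractional part at most $\varepsilon$ have bounded gaps. This follows from periodicity if $\lambda$ is rational, and from the minimality of irrational rotations otherwise. Take the largest such $k\le r/2$, so that $2k/r\to1$. Then $2k-\lambda(1+\varepsilon)\le\lambda u\le r$, and
\[
c(r,\lambda)\le\frac{kr}{2k-\lambda(1+\varepsilon)}=\frac r2+\frac{\lambda(1+\varepsilon)}2+o(1).\qedhere
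\]
\end{proof}

For example, at load $1/2$ with three dispatchers per two servers the optimal cost is $1$, as for a single dispatcher. Local algorithms need $\Gamma(3/2)=4/3$.

\paragraph{Juggling sequences}
Time will be divided into rounds. Each server circulates $k$ blocks of about $K/k$ passes, and serving a block takes one round. A block issued in round $t$ with \emph{height} $h(t)\ge1$ is served in round $t+h(t)-1$ and is then issued again. Height $0$ means that no block is issued. No two blocks may be served in the same round, and the heights $1,\dots,u$ must be equally frequent. This is a juggling pattern with $k$ balls~\cite{BEGW94}.

\begin{lemma}\label{lem:juggle}
Let $k\ge1$, $u\ge2k-1$ and $p=u(u+1)$. There is a function $h:\mathbb Z\to\{0,\dots,u\}$ of period $p$ such that
\begin{enumerate}[label=(\roman*)]
\item each of the values $1,\dots,u$ occurs $2k$ times per period,
\item $t\mapsto t+h(t)$ is a bijection of $\mathbb Z$,
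\item for every $s\in\mathbb Z$, exactly $k$ integers $t\le s$ satisfy $t+h(t)>s$.
\end{enumerate}
\end{lemma}

\begin{proof}
Hall's theorem~\cite{Hall52} states that if $b_1,\dots,b_p$ are elements of an abelian group of order $p$ with sum zero, then the group has an enumeration $a_1,\dots,a_p$ for which the sums $a_i+b_i$ are distinct. In $\mathbb Z/p\mathbb Z$, take $2k$ copies of each of $1,\dots,u$, and $p-2ku\ge0$ zeros. Their sum is $kp$. Setting $h(a_i)=b_i$ and extending periodically gives (i) and (ii).

Compare the sets in (iii) for $s-1$ and $s$. If $h(s)=0$, they coincide by (ii). Otherwise $s$ enters, and the unique $t<s$ with $t+h(t)=s$ leaves. Their size is thus constant and equal to its average over a period, which is $p^{-1}\sum_{t=1}^ph(t)=k$.
\end{proof}

\paragraph{The relay scheme}
Fix $\gamma\in(0,1)$ and an integer $n\ge1$. For $N$ and $R$ large, put
\[
g=\Bigl\lfloor\frac{\lambda N}{2kun}\Bigr\rfloor,\qquad
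d=\Bigl\lfloor\frac{R}{un}\Bigr\rfloor,\qquad
\nu=\gamma\min\Bigl\{\frac1d,\frac{\rho}{2kg}\Bigr\},\qquad
J=\lceil K^{1/4}\rceil .
\]
Form $n$ groups, each with $gp$ servers and $ud$ dispatchers. There are enough servers, because $ngp\le\lambda N(u+1)/(2k)\le N$.

In each group, $g$ servers follow each of the $p$ shifts of $h$. A server is \emph{due} in a round if its height is positive. In every round, each group then has $2kg$ due servers of each height $1,\dots,u$. The dispatchers of a group are split into $u$ sets of size $d$, which are due in cyclic order, one set per round.

Rounds have length $K/k$. Each consists of a short prelude followed by a main part. The scheme has the following components.
\begin{enumerate}
\item \emph{Waves.} The prelude contains waves $v=1,\dots,n+1$, each of $\max\{2kgu,d\}$ simultaneous probes. In wave $v$, every due server of group $v$ is probed (if $v\le n$), and every due dispatcher of group $v-1$ makes a probe (if $v\ge2$). Any fixed assignment of the probes with these properties will do.
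\item \emph{Main leases.} For each due server of group $v$ in round $t$, one of its probes in wave $v$ issues a lease of rate $\nu$ to each due dispatcher of group $v$. If the server has height $l$, the window is the main part of round $t+l-1$.
\item \emph{Courier leases.} Between consecutive waves there are $NR$ successive windows of length $J$, one for each pair of a dispatcher and a server. In its window, the dispatcher has a lease of rate $\nu_0=\min\{\rho,\gamma\}$ at that server. Jobs admitted under it carry all reports known to the dispatcher. Servers store these reports and include them in every reply.
\item \emph{Direct probes.} At the start of rounds $0,J,2J,\dots$, every dispatcher probes every server. This probe issues the courier leases of that pair for the next $J$ rounds.
\end{enumerate}
A typical probe in wave $v+1$ thus serves two purposes. It collects a report for group $v+1$, and it tells the prober the reports from its own group $v$. Courier leases are activated by direct probes, so a failed relay does not prevent later ones.

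\section{Timetables and further proofs}\label{sec:time}

A \emph{timetable} is a deterministic list of probes and leases, operated as in Section~\ref{sec:stag}. We require that the rates of the leases of a dispatcher whose windows contain a given instant sum to at most $\rho$, and each job is offered to at most one of them. The jobs offered to different leases then form independent Poisson processes, which are independent of the service epochs.

\begin{proposition}\label{prop:time}
Let $\gamma\in(0,1)$. Suppose that for every issuing probe, of server $j$ at time $s$ say,
\begin{enumerate}[label=(T\arabic*)]
\item the leases of $j$ that are issued at or before $s$, and whose windows end after $s$, contain at most $K-q$ passes in total;
\item for all $x>0$, the expected number of jobs offered to leases of $j$ in $(s-x,s]$ is at most $\gamma x$.
\end{enumerate}
Then the queue limit holds in every realization, and each issuing probe is unsuccessful with probability at most $\gamma^{q+1}$. A lease of mean $\mu$ that fails to be activated with probability $\pi$ admits at least $\mu-\sqrt\mu-(\mu+1)\pi$ jobs in expectation.
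\end{proposition}

\begin{proof}
Consider a job sent to $j$ at time $t$. Let $s$ be the time of the last successful issuing probe of $j$ before $t$. Every job sent to $j$ from that probe up to time $t$ uses a lease issued by a successful probe. That lease was therefore issued at or before $s$, and its window ends after $s$. By (T1), the queue length is at most $q+(K-q)=K$.

Let $O_j$ count the jobs offered to leases of $j$. The server starts empty and never pauses, so at an issuing probe
\[
Q_j(s)\le\sup_{0\le x\le s}\bigl(O_j(s-x,s]-S_j(s-x,s]\bigr).
\]
As a process in $x$, the count $O_j(s-x,s]$ is a unit-rate Poisson process evaluated at a deterministic time, which is at most $\gamma x$ by (T2). The supremum is thus stochastically dominated by the maximum of a walk that steps up at rate $\gamma$ and down at rate $1$. That walk reaches $q+1$ with probability $\gamma^{q+1}$.

Finally, let $Y$ be the number of jobs offered to a lease, which is Poisson with mean $\mu$. If activated, the lease admits $\min\{Y,\lceil\mu\rceil\}$ jobs. This variable is at most $\mu+1$ and has mean at least $\mu-\E|Y-\mu|\ge\mu-\sqrt\mu$.
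\end{proof}

\subsection{Proofs of Theorem~\ref{th:local}(b) and Proposition~\ref{prop:vanish}}

\begin{proof}[Proof of Theorem~\ref{th:local}(b)]
A dispatcher has at most one current lease, of rate $\gamma/r<\rho$, so the staggered scheme is a timetable.

Consider a probe of server $j$ at time $s$. Of the windows issued by $j$ at time $s-m\tau$, those that end after $s$ have total length $(r-m)^+\tau$. At most $\lceil r\rceil^2$ leases are involved altogether. The number of passes in (T1) is therefore at most
\[
\frac{\gamma\tau}{r}\sum_{m\ge0}(r-m)^++\lceil r\rceil^2=\frac\gamma\lambda K+\lceil r\rceil^2,
\]
which is at most $K-q$ for large $K$.

At time $y\in(0,\tau)$ after a probe of $j$, jobs are offered to $j$ at rate at most $(\gamma/r)\,\#\{m\ge0:m\tau+y<r\tau\}$. This function of $y$ is non-increasing and has average $\gamma$ over $(0,\tau)$. Its average over any final part of the period is thus at most $\gamma$, which gives (T2).

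Leases of $j$ are activated only by replies of $j$. The first paragraph of the proof of Proposition~\ref{prop:time} therefore applies whatever the other servers reply, and the scheme is local.

Each probe issues $\lceil r\rceil$ leases of total mean $\gamma\tau$. In expectation they admit at most $\gamma\tau$ jobs, and at least
\[
\gamma\tau-\lceil r\rceil\sqrt{\gamma\tau}-(\gamma\tau+\lceil r\rceil)\gamma^{q+1}=\gamma\tau(1-o(1)).
\]
Since each server is probed at rate $1/\tau$, the claims follow.
\end{proof}

\begin{proof}[Proof of sufficiency in Proposition~\ref{prop:vanish}]
Fix $\gamma\in(0,\lambda)$. In the staggered scheme, let a probe at time $s$ issue a single lease with window $(s,s+r\tau)$, and choose $\tau$ such that
\[
\mu=\gamma\tau=\bigl\lfloor(K-q)/\lceil r\rceil\bigr\rfloor .
\]
At most $\lceil r\rceil$ leases of $\mu$ passes each are counted in (T1), and the verification of (T2) is unchanged. By assumption $\mu\to\infty$ and $q\to\infty$. The message rate $\gamma/\mu$ thus vanishes, and the throughput tends to $\gamma$ by Proposition~\ref{prop:time}. Let $\gamma\uparrow\lambda$ slowly.
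\end{proof}

\subsection{Proof of Theorem~\ref{th:relay}}

Fix $\gamma$, $n$, $N$ and $R$, and let $K\to\infty$. The prelude has length $nNRJ=o(K)$.

\emph{Rates.} In the main part of round $t'$, a dispatcher that was last due in round $t$ uses the $2kg$ leases issued in that round with height $t'-t+1$. Its older main leases have expired, since heights are at most $u$. Its total rate is $2kg\nu\le\rho$. By Lemma~\ref{lem:juggle}(ii), the main leases of a server with a window in a given round all stem from one probe. Their total rate is $d\nu\le\gamma$. In the prelude only one lease is current at a time, and it has rate $\nu_0$. The scheme is therefore a timetable and satisfies (T2).

\emph{Passes.} Consider an issuing probe in round $s$ of a server that follows $h$; the shifts of $h$ are treated identically. A main lease counted in (T1) was issued in a round $t\le s$ with $t+h(t)>s$. By Lemma~\ref{lem:juggle}(iii), these leases contain at most
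\[
kd\,(\nu K/k+1)\le\gamma K+kd
\]
passes. The courier leases counted in (T1) belong to at most $J$ rounds and contain at most $JnR(J+1)=O(\sqrt K)$ passes. Hence (T1) holds for large $K$, and the scheme is admissible.

\emph{Throughput.} A courier lease delivers at least one job, except with probability at most $\gamma^{q+1}+\ee^{-\nu_0J}$. A main lease of group $v$ is activated if its issuing probe is successful and all courier leases between waves $v$ and $v+1$ deliver a job. Indeed, every server then knows the report, and the owner makes a probe in wave $v+1$. Activation thus fails with probability at most
\[
\gamma^{q+1}+NR\bigl(\gamma^{q+1}+\ee^{-\nu_0J}\bigr)\to0 .
\]
In each round, $2kgund$ main leases of mean $(1-o(1))\nu K/k$ are issued. By Proposition~\ref{prop:time}, the throughput tends to $(2kgun/N)\,d\nu$.

\emph{Messages.} There are $(n+1)\max\{2kgu,d\}+NR/J$ probes per round on average. The message rate $\delta$ therefore satisfies
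\[
\lim_{K\to\infty}K\delta\le k\Bigl(1+\frac1n\Bigr)\max\Bigl\{\lambda,\frac{R}{uN}\Bigr\}.
\]

Now let $N\to\infty$ with $R/N\to r$. Both $2kg$ and $\rho d$ are asymptotic to $\lambda N/(un)$. Hence $2kgun/N\to\lambda$ and $d\nu\to\gamma$, so the limiting throughput tends to $\gamma\lambda$. Finally let $n\to\infty$ and $\gamma\uparrow1$. A diagonal sequence has $\theta\to\lambda$ and $\limsup K\delta/\lambda\le k\max\{1,r/(\lambda u)\}$. \qed

\section{Conclusion}\label{sec:concl}

Under a strict queue limit, the communication overhead depends on the number of dispatchers per server. For large $K$ and vanishing blocking, the single probe per $K$ jobs of~\cite{BBL21} becomes at least $\max\{1,(r+\lambda)/2\}$ probes, and exactly $\Gamma(r)$ for local algorithms.

The unrestricted cost $c(r,\lambda)$ is now known for $r\le\max\{1,2-2\lambda\}$, for integer $r$ at full load, and at the points of Corollary~\ref{cor:sharp}(i). It is also known in the limits $r\to\infty$ and $\lambda\downarrow0$. A formula for all parameters remains open. The relay scheme serves to establish sharpness, and its use of courier jobs makes it efficient only for very large $K$.

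Our schemes rely on a common clock and on equal, known dispatcher loads, and it would be useful to know what these assumptions are worth. Our bounds rely on the absence of unsolicited messages to dispatchers. If such messages were allowed, their absence would itself carry information, and Lemma~\ref{lem:freeze} would no longer apply.

\begin{thebibliography}{99}

\bibitem{Anily91} S.~Anily. Multi-item replenishment and storage problem (MIRSP): heuristics and bounds. \emph{Operations Research} 39(2):233--243, 1991.

\bibitem{BBL17} M.~van der Boor, S.~Borst and J.~van Leeuwaarden. Load balancing in large-scale systems with multiple dispatchers. arXiv:1706.01059, 2017.

\bibitem{BBL19} M.~van der Boor, S.~Borst and J.~van Leeuwaarden. Hyper-scalable JSQ with sparse feedback. arXiv:1903.02337, 2019.

\bibitem{BBL21} M.~van der Boor, S.~Borst and J.~van Leeuwaarden. Optimal hyper-scalable load balancing with a strict queue limit. arXiv:2012.08357, 2020.

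\bibitem{BEGW94} J.~Buhler, D.~Eisenbud, R.~Graham and C.~Wright. Juggling drops and descents. \emph{American Mathematical Monthly} 101(6):507--519, 1994.

\bibitem{CM26} S.~Chadaga and E.~Modiano. Load balancing with partial queue information: threshold optimality and indexability. arXiv:2609.28219, 2026.

\bibitem{GQS96} G.~Gallego, M.~Queyranne and D.~Simchi-Levi. Single resource multi-item inventory systems. \emph{Operations Research} 44(4):580--595, 1996.

\bibitem{GTZ18} D.~Gamarnik, J.~N.~Tsitsiklis and M.~Zubeldia. Delay, memory, and messaging tradeoffs in distributed service systems. arXiv:1709.04102, 2017.

\bibitem{GC89} C.~Gray and D.~Cheriton. Leases: an efficient fault-tolerant mechanism for distributed file cache consistency. In \emph{Proc.\ ACM SOSP}, 1989.

\bibitem{Hall52} M.~Hall, Jr. A combinatorial problem on abelian groups. \emph{Proceedings of the American Mathematical Society} 3:584--587, 1952.

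\bibitem{HKV22} T.~Hellemans, G.~Kielanski and B.~Van Houdt. Performance of load balancers with bounded maximum queue length in case of non-exponential job sizes. arXiv:2201.03905, 2022.

\bibitem{LP17} G.~Last and M.~Penrose. \emph{Lectures on the Poisson Process}. Cambridge University Press, 2017.

\bibitem{MX22} G.~Mendelson and K.~Xu. Load balancing using sparse communication. arXiv:2206.02410, 2022.

\bibitem{ONeil86} P.~E.~O'Neil. The escrow transactional method. \emph{ACM Transactions on Database Systems} 11(4):405--430, 1986.

\bibitem{Stolyar17} A.~Stolyar. Pull-based load distribution among heterogeneous parallel servers: the case of multiple routers. arXiv:1512.07873, 2015.

\bibitem{VKO20} S.~Vargaftik, I.~Keslassy and A.~Orda. LSQ: load balancing in large-scale heterogeneous systems with multiple dispatchers. arXiv:2003.02368, 2020.

\end{thebibliography}

\end{document}
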